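# Boundary Estimation: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

Independent observations are made on a rectangular grid, with one unknown distribution on each side of an unknown boundary. Carlstein and Krishnamoorthy (1992) estimated the boundary by maximizing a norm of the difference between two empirical distribution functions. They proved strong consistency, with rates, and an exponential bound on the error probability. This article gives a short proof of both results in their full generality. The indicator of each candidate region is regressed on the indicator of the true region. The candidate's score then equals a nonrandom multiple of the true boundary's score, up to a residual controlled by Hoeffding's inequality. No population criterion and no empirical process theory are needed. The same argument replaces $\varepsilon^2$ by $\varepsilon$ in the exponent of the error bound, and it raises the ceiling on the rate exponent from $\frac12$ to $1$.

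KEY WORDS: Change point; Grid; Hoeffding's inequality; Mean-dominant norm; Regression residual; Strong consistency.

## 1. INTRODUCTION

### 1.1 The Statistical Problem

The model is that of Carlstein and Krishnamoorthy (1992), cited below as CK. A *boundary* $T$ is a partition $(\bar T,\underline T)$ of $[0,1]^d$ into two Lebesgue measurable sets. One fixed boundary $\Theta$ is unknown. Independent real random variables $X_i$ are observed at the nodes $i$ of a grid $I$. Their distribution function is $F$ for $i\in\bar\Theta$ and $G$ for $i\in\underline\Theta$. Nothing is assumed about $F$ and $G$ beyond $F\ne G$.

### 1.2 Grids and Candidates

The grid is $I:=\prod_{k=1}^d\{1/n_k,2/n_k,\dots,1\}$, and it has $N:=n_1\cdots n_d$ nodes. For a set $A$, write $|A|$ for the number of nodes in $A$ and $\lambda(A)$ for its Lebesgue measure. Each grid comes with a nonempty finite collection $\mathcal T_I$ of candidate boundaries, of cardinality $|\mathcal T_I|$. This collection need not contain $\Theta$.

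Limits are taken as $N\to\infty$ through any infinite family of grids, with $d$ fixed. Data belonging to different grids may be dependent in any way.

### 1.3 Outline of the Article

Section 2 recalls two examples. Section 3 defines the estimator, explains the idea of the proof, and compares it with earlier arguments. Section 4 states the results, and Section 5 applies them to the examples. The whole proof is in the Appendix.

## 2. EXAMPLES

Both examples come from CK.

*Example 1. The Change Point Problem.* Here $d=1$ and $\bar\Theta=[0,\theta)$ with $0<\theta<1$. The candidates have $\bar T=[0,k/N)$, $2\le k\le N-1$.

*Example 2. Lipschitz Boundaries.* Here $d=2$, $n_1\le n_2$, and $\bar\Theta$ is the region above the graph of a function $[0,1]\to(0,1)$ with Lipschitz constant $c_0$. The candidates are given by the piecewise linear functions with knots at $0,1/n_1,\dots,1$, values at the knots in $\{1/n_2,\dots,(n_2-1)/n_2\}$, and slopes at most $3c_0+1$ in modulus.

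## 3. THE BOUNDARY ESTIMATOR

### 3.1 Definition of the Boundary Estimator

Let $\bar h_T$ and $\underline h_T$ be the empirical distribution functions of the observations in $\bar T$ and in $\underline T$. Put
$$Z_T(x):=\frac{|\bar T|\,|\underline T|}{N^2}\bigl(\bar h_T(x)-\underline h_T(x)\bigr)=\frac1N\sum_{j\in I}\Bigl(\mathbf I\{j\in\bar T\}-\frac{|\bar T|}{N}\Bigr)\mathbf I\{X_j\le x\}.\tag{1}$$
The score of $T$ is $D(T):=S(|Z_T(X_i)|:i\in I)$, where $S$ is a mean-dominant norm (Sec. 4.2). The CK estimator $\hat\Theta_I$ is any maximizer of $D$ over $\mathcal T_I$.

### 3.2 The Basic Idea

Suppose that $\bar T$ contains a fraction $p$ of the nodes of $\bar\Theta$ and a fraction $q$ of the nodes of $\underline\Theta$. Then $g:=1-|p-q|$ is the sum of the two misclassification rates, under the better labeling of the two sides of $T$.

The regression of the indicator of $\bar T$ on that of $\bar\Theta$ has slope $p-q$. Since (1) is linear in the centered indicator,
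$$Z_T=(p-q)Z_\Theta+R_T,$$
where $R_T$ is formed from the residuals. These sum to zero within each true region, so $F$ and $G$ cancel and $R_T(x)$ has mean zero. Their sum of squares is at most $Ng$.

Thus $D(T)=(1-g)D(\Theta)$ up to noise of order $\sqrt{g/N}$, apart from a logarithmic factor. The single number $g$ measures the error of a candidate, its loss of score, and its noise.

### 3.3 Related Methods

Earlier proofs for estimators of this kind rely on one or more of the following devices:

(a) Control of an empirical process uniformly in its argument, by the Dvoretzky–Kiefer–Wolfowitz inequality or by bracketing.

(b) A population version of the criterion, together with a lower bound on the random norm of $F-G$.

(c) A proof of consistency followed by a separate local analysis for the rate.

CK, extending Carlstein (1988), use (a) and (b) in a chain of eight lemmas. They pass from $D$ through two auxiliary criteria. They bound the norm of $F-G$ from below by showing that $\int|F-G|\,d(F+G)>0$, treating jumps and continuity points separately.

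For a single change point, Dümbgen (1991) expressed the criterion through a random seminorm and obtained the rate $O_P(1/N)$. Ben Hariz, Wylie, and Zhang (2007) extended that rate to dependent sequences using (a), (b), and (c). Anastasiou and Fryzlewicz (2025) treated several change points using (a), (b), and Dümbgen's results. These last two articles assume the lower bound in (b).

The closest later work on grids that I know of is Ferger (2004), on boundary estimation by set-indexed empirical processes. I have not been able to consult its text, and I claim no priority for the faster rates that appear here as a by-product.

The present proof uses none of (a)–(c), but it borrows several ideas. The seminorm viewpoint is Dümbgen's. Measuring the noise relative to its value at the true boundary is standard in the one-dimensional rate proofs just cited. That a variance bounded by the loss yields a fast rate is familiar from discriminant analysis (Mammen and Tsybakov 1999). The count of cells in Lemma 1 is essentially CK's, and it is proved again below. The simplification comes from the regression identity in Lemma 2 and the rank argument in Lemma 3.

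## 4. THEORETICAL PROPERTIES OF THE BOUNDARY ESTIMATOR

### 4.1 The Distance Between Boundaries

With $\circ$ denoting symmetric difference, the error of $T$ is
$$\partial(\Theta,T):=\min\{\lambda(\bar T\circ\bar\Theta),\ \lambda(\underline T\circ\bar\Theta)\}.$$

### 4.2 The Norm $S(\cdot)$

A function $S:\mathbf R_+^N\to\mathbf R_+$ is a *mean-dominant norm* if it is symmetric, positively homogeneous, subadditive, and nondecreasing in each argument, satisfies $S(1,\dots,1)=1$, and is at least the arithmetic mean of its arguments.

For $f:\mathbf R\to\mathbf R$, write $\|f\|:=S(|f(X_i)|:i\in I)$, so that $D(T)=\|Z_T\|$. The listed properties show that, for every realization of the data, $\|\cdot\|$ is a seminorm and
$$\frac1N\sum_{i\in I}|f(X_i)|\ \le\ \|f\|\ \le\ \max_{i\in I}|f(X_i)|.\tag{2}$$

### 4.3 Regularity Conditions on Boundaries

The grid divides the cube into $N$ closed rectangular cells. A *perimeter cell* of $A$ is a cell that meets both $A$ and its complement. Let $\pi_I$ be the largest total volume of the perimeter cells of $A$, as $A$ ranges over $\bar\Theta$ and the sets $\bar T$, $T\in\mathcal T_I$. For a fixed $\delta\ge0$, CK's conditions are as follows.

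*R.1.* $0<\lambda(\bar\Theta)<1$, and every $T\in\mathcal T_I$ has $0<\lambda(\bar T)<1$ and $0<|\bar T|<N$.

*R.2.* There are $T_I\in\mathcal T_I$ with $N^\delta\,\partial(\Theta,T_I)\to0$.

*R.3.* $|\mathcal T_I|\exp\{-\gamma N^{1-2\delta}\}\to0$ for every $\gamma>0$.

*R.4.* $N^\delta\pi_I\to0$.

Since $|\mathcal T_I|\ge1$, R.3 forces $\delta<\frac12$. It therefore implies the following weaker condition.

*R.3′.* $\delta<1$, and $|\mathcal T_I|\exp\{-\gamma N^{1-\delta}\}\to0$ for every $\gamma>0$.

### 4.4 Asymptotic Results

The two main results of CK are these.

**Theorem 1** (Strong consistency). *Under R.1–R.4, $N^\delta\,\partial(\Theta,\hat\Theta_I)\to0$ with probability 1.*

**Theorem 2** (Bound on error probability). *Under R.1–R.4, there are constants $c_1,c_2>0$ such that, for each $\varepsilon>0$ and all sufficiently large $N$,*
$$\mathbf P\{\partial(\Theta,\hat\Theta_I)>\varepsilon\}\le c_1|\mathcal T_I|\exp\{-c_2\varepsilon^2N\}.$$

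As in CK, the threshold for $N$ may depend on $\varepsilon$. Both theorems follow from a stronger statement. Fix a point $x_0$ with $\kappa:=|F(x_0)-G(x_0)|>0$, and set $c:=\bigl(\kappa\,\lambda(\bar\Theta)\lambda(\underline\Theta)/8\bigr)^4$.

**Proposition 1.** *Let R.1, R.2, and R.4 hold with $0\le\delta<1$. For each $\varepsilon>0$ and all sufficiently large $N$,*
$$\mathbf P\{N^\delta\,\partial(\Theta,\hat\Theta_I)>\varepsilon\}\le|\mathcal T_I|\exp\{-c\,\varepsilon N^{1-\delta}\}.\tag{3}$$
*If R.3′ also holds, then $N^\delta\,\partial(\Theta,\hat\Theta_I)\to0$ with probability 1.*

## 5. EXAMPLES REVISITED

*Example 1. The Change Point Problem.* Take $T_I$ to be the candidate nearest to $\Theta$. Both $\partial(\Theta,T_I)$ and $\pi_I$ are $O(1/N)$, and $|\mathcal T_I|<N$. Theorem 1 allows every $\delta<\frac12$, and Proposition 1 allows every $\delta<1$.

*Example 2. Lipschitz Boundaries.* CK (Sec. 5.2) show that $\partial(\Theta,T_I)$ and $\pi_I$ are $O(1/n_1)$. Also $|\mathcal T_I|\le n_2^{\,n_1+1}$. Let $n_1=N^\alpha$ with $0<\alpha\le\frac12$. Then R.2 and R.4 hold for $\delta<\alpha$. So does R.3′, because $\log|\mathcal T_I|=O(N^\alpha\log N)$ and $\alpha<1-\delta$. A square grid therefore allows every $\delta<\frac12$. The best range that CK obtain from R.3 is $\delta<\frac13$, at $\alpha=\frac13$.

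## APPENDIX: PROOFS

### A.1 Notation

Interchanging $(\bar\Theta,F)$ with $(\underline\Theta,G)$ affects neither the hypotheses nor the conclusions, so assume that $F(x_0)-G(x_0)=\kappa$. Put
$$m:=|\bar\Theta|,\qquad m':=|\underline\Theta|,\qquad v:=mm'/N^2.$$
Both $m/N$ and $m'/N$ lie in $[v,1]$. The first assertion of Lemma 1, which holds for every grid, shows that $v>0$ for large $N$. Everywhere else we assume $v>0$.

For a candidate $T$, put $p:=|\bar T\cap\bar\Theta|/m$, $q:=|\bar T\cap\underline\Theta|/m'$, and
$$g(T):=1-|p-q|=\min\{(1-p)+q,\ p+(1-q)\}.\tag{4}$$

The only outside result needed, apart from the Borel–Cantelli lemma, is Theorem 2 of Hoeffding (1963). It says that a sum of independent variables, confined to intervals of lengths $\ell_j$, deviates from its mean by more than $t\ge0$ with probability at most $2\exp\{-2t^2/\sum\ell_j^2\}$. Write $\xi_j(x):=\mathbf I\{X_j\le x\}-F_j(x)$, where $F_j$ is the distribution function of $X_j$. For fixed $x$, $s\ge0$, and nonrandom weights with $\sum_j w_j^2\le V$, Hoeffding's inequality gives
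$$\mathbf P\Bigl\{\Bigl|\sum_j w_j\xi_j(x)\Bigr|>s\sqrt V\Bigr\}\le2e^{-2s^2}.\tag{5}$$
(If all the weights vanish, the event is empty.)

### A.2 Three Lemmas

**Lemma 1.** *We have $|m/N-\lambda(\bar\Theta)|\le\pi_I$. Also, for each $T\in\mathcal T_I$,*
$$v\,g(T)-2\pi_I\ \le\ \partial(\Theta,T)\ \le\ g(T)+2\pi_I.$$

*Proof.* Match each cell with the node at its upper corner. A cell and its node contribute equally to $\lambda(A)$ and to $|A|/N$, unless the cell is a perimeter cell of $A$. In that case the contributions differ by at most $1/N$, the volume of the cell. Taking $A=\bar\Theta$ gives the first assertion.

A perimeter cell of $\bar T\circ\bar\Theta$ or of $\underline T\circ\bar\Theta$ must be a perimeter cell of $\bar T$ or of $\bar\Theta$. Hence $\partial(\Theta,T)$ is within $2\pi_I$ of
$$\frac{\min\{|\bar T\circ\bar\Theta|,\ |\underline T\circ\bar\Theta|\}}N=\min\Bigl\{\frac mN(1-p)+\frac{m'}Nq,\ \ \frac mNp+\frac{m'}N(1-q)\Bigr\}.$$
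By (4), this lies between $v\,g(T)$ and $g(T)$. ∎

**Lemma 2.** *For each $T\in\mathcal T_I$ and $s\ge0$, with probability at least $1-2Ne^{-2s^2}$,*
$$\bigl|D(T)-(1-g(T))D(\Theta)\bigr|\le(1+s)\sqrt{g(T)/N}.\tag{6}$$

*Proof.* Define the residuals $e_j:=\mathbf I\{j\in\bar T\}-p$ for nodes $j\in\bar\Theta$, and $e_j:=\mathbf I\{j\in\bar T\}-q$ for nodes $j\in\underline\Theta$. They sum to zero over each of the two regions, and
$$\mathbf I\{j\in\bar T\}=q+(p-q)\mathbf I\{j\in\bar\Theta\}+e_j.$$
Subtract from each side its average over $j$, and substitute in (1). This gives $Z_T=(p-q)Z_\Theta+R_T$, where
$$R_T(x):=\frac1N\sum_je_j\mathbf I\{X_j\le x\}=\frac1N\sum_je_j\xi_j(x).$$
The last equality holds because $F_j$ is the same for all $j$ in a region. By the triangle inequality and (2), the left side of (6) is at most $\|R_T\|\le\max_i|R_T(X_i)|$.

By (4), $g(T)\ge\min\{p,1-p\}\ge p(1-p)$, and likewise $g(T)\ge q(1-q)$. Therefore
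$$\sum_je_j^2=mp(1-p)+m'q(1-q)\le Ng(T)=:V.$$
Fix $i$. In $NR_T(X_i)=\sum_je_j\xi_j(X_i)$, the term $j=i$ has modulus at most $|e_i|\le\sqrt V$. Apply (5) to the remaining terms, conditionally on $X_i$. It follows that $N|R_T(X_i)|\le(1+s)\sqrt V$, except with probability at most $2e^{-2s^2}$. A union bound over $i$ gives (6). ∎

**Lemma 3.** *With probability at least $1-2e^{-Nv\kappa^2/2}$, we have $D(\Theta)\ge v^2\kappa^2/8$.*

*Proof.* Let $a:=\bar h_\Theta(x_0)$ and $a':=\underline h_\Theta(x_0)$. Apply (5) at $x_0$ with weights $1/m$ on $\bar\Theta$ and $-1/m'$ on $\underline\Theta$, whose squares sum to $1/(Nv)$. This shows that $a-a'\ge\kappa/2$ with at least the stated probability. Assume that this event occurs.

Let $Y_1\le\dots\le Y_m$ be the ordered observations from $\bar\Theta$. Then $\bar h_\Theta(Y_k)\ge k/m$, with or without ties. For $k\le ma$ we have $Y_k\le x_0$, and so $\underline h_\Theta(Y_k)\le a'$. Keeping only these $ma$ observations in the lower bound of (2),
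$$D(\Theta)\ \ge\ \frac vN\sum_{k=1}^{ma}\Bigl(\frac km-a'\Bigr)^{+}\ \ge\ \frac{vm}N\int_0^a(t-a')^+\,dt\ =\ \frac{vm}N\cdot\frac{(a-a')^2}2\ \ge\ \frac{v^2\kappa^2}8.$$
The second inequality holds because the integrand is nondecreasing. ∎

### A.3 Proof of Proposition 1

Put $\beta:=\lambda(\bar\Theta)\lambda(\underline\Theta)/2$ and $b:=\beta^2\kappa^2/8$, so that $c=b^2/4$. By Lemma 1 and R.4, $v\ge\beta>0$ for large $N$. Let $u:=\varepsilon N^{-\delta}$. We may assume $u\le1$, since otherwise the event in (3) is empty.

Take $s:=\frac12b\sqrt{Nu}$. By Lemmas 2 and 3, inequality (6) holds for every candidate, and $D(\Theta)\ge b$, outside an event of probability at most
$$2N|\mathcal T_I|e^{-b^2Nu/2}+2e^{-N\beta\kappa^2/2}\le4N|\mathcal T_I|e^{-2cNu}.$$
Here we used $b^2u\le\beta\kappa^2$. Since $Nu=\varepsilon N^{1-\delta}$, eventually $4N\le e^{cNu}$, and this probability is then at most the right side of (3).

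Outside that event, write $\hat g:=g(\hat\Theta_I)$ and $g_0:=g(T_I)$. Applying (6) to both sides of $D(\hat\Theta_I)\ge D(T_I)$ gives
$$(\hat g-g_0)\,D(\Theta)\le\frac{1+s}{\sqrt N}\Bigl(\sqrt{\hat g}+\sqrt{g_0}\Bigr).$$
Divide by $\sqrt{\hat g}+\sqrt{g_0}$; if this sum is zero, the next inequality is trivial. We obtain
$$\sqrt{\hat g}\ \le\ \sqrt{g_0}+\frac{1+s}{b\sqrt N}\ =\ \sqrt{g_0}+\frac1{b\sqrt N}+\frac{\sqrt u}2.$$
By Lemma 1, R.2, and R.4, $g_0\le(\partial(\Theta,T_I)+2\pi_I)/\beta=o(u)$. Also $\pi_I=o(u)$, and $1/N=o(u)$ because $\delta<1$. None of these quantities is random. Hence, by Lemma 1 again,
$$\partial(\Theta,\hat\Theta_I)\le\hat g+2\pi_I\le\bigl(\tfrac14+o(1)\bigr)u\le u$$
for all $N$ beyond a nonrandom threshold. This proves (3).

Under R.3′, the right side of (3) is eventually at most $\exp\{-c\varepsilon N^{1-\delta}/2\}$. At most $N^d$ grids have $N$ nodes, so the probabilities in (3) are summable over the family of grids. The Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$, gives convergence with probability 1. ∎

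### A.4 Proof of Theorems 1 and 2

Theorem 1 follows from Proposition 1, because R.3 implies R.3′.

For Theorem 2, note that R.2 and R.4 remain true when $\delta$ is replaced by $0$. For $\varepsilon\le1$ we have $\varepsilon\ge\varepsilon^2$, so (3) with $\delta=0$ gives the bound with $c_1=1$ and $c_2=c$. For $\varepsilon>1$ the probability is zero. ∎
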